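# The finite size scaling law of the random link traveling salesman problem at d = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

In the random link traveling salesman problem, the lengths separating $N$ cities are independent random variables. Numerical estimates of the large $N$ optimum assume that the mean tour length approaches its limit with a correction proportional to $1/N$. We prove this for exponential and for uniform lengths, which belong to the case $d=1$:
$$\langle L_N\rangle=\beta+A/N+o(1/N).$$
The coefficient $A$ is explicit. It contains a term coming from the linear programming relaxation, and a convergent series over cycles built from the solution of the cavity equation. The main step shows that, at this order, the constraint of forming a single tour is felt only through short cycles.

## 1. Introduction

The traveling salesman problem (TSP) asks for the shortest closed tour through $N$ cities. In its *random link* version, the lengths of the links between cities are independent and identically distributed. Their density near zero is proportional to $l^{d-1}$, imitating distances in $d$ dimensions. Mézard & Parisi (1986) and Krauth & Mézard (1989) used the cavity method to predict the large $N$ behavior of the optimal length $L_N$.

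Simulations are run at finite $N$, so comparing them with the prediction requires an extrapolation. Percus (1997) and Percus & Martin (1999) based theirs on the finite size scaling law
$$\langle L_N\rangle=\beta_{RL}(d)\,N^{1-1/d}\,\bigl[1+A(d)/N+\cdots\bigr].\tag{1}$$
It fits the data well, including the $d=1$ data of Johnson, McGeoch & Rothberg (1996). It was not derived, however, and $A(d)$ was left as a fitting parameter.

The leading term is now understood at $d=1$. Frieze (2004) showed that the optimal tour is asymptotically as short as the optimal 2-factor, which may consist of several cycles. Wästlund (2010) proved convergence to $\beta\approx2.0415$, and Parisi & Wästlund (2018) identified this number with the cavity value.

Much less is known about the correction. For the assignment problem it follows from an exact formula (Linusson & Wästlund 2004; Nair, Prabhakar & Sharma 2005). For matching, non-rigorous replica calculations express it through a sum over odd cycles (Mézard & Parisi 1987; Parisi & Ratiéville 2002; Lucibello *et al.* 2018). For the asymmetric TSP, Frieze & Sorkin (2007) placed the excess over the optimal assignment between $1/N$ and $(\log N)^2/N$, up to constants. For the symmetric TSP we know of no published determination of the order of the correction, and of no formula for $A(1)$.

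The obstacle is connectivity. A relaxed solution typically breaks into about $\log N$ cycles, with sizes on every scale. A typical link has length of order $1/N$. All the large cycles must therefore be joined at a total cost much smaller than that of one link.

In this paper we prove (1) at $d=1$, to first order, for exponential and uniform lengths, and we compute the coefficient. Section 2 states the result. Section 3 introduces the relaxation, and Section 4 shows that the tour and the relaxation respond to local changes through the same cavity fields. Section 5 evaluates the contribution of short cycles. Sections 6 and 7 show that long cycles contribute nothing. Two auxiliary estimates are left to the appendices.

## 2. Background and the cavity method

Put
$$h(t)=(1+t)e^{-t},\qquad W(t)=(2+t)e^{-t},$$
so that $W'=-h$. Define $s(t)$ by $W(s)+W(t)=2$, and $t_0$ by $W(t_0)=1$. The limiting tour length is $\beta=\frac12\int_0^\infty s(t)\,dt$.

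The cavity equation at $d=1$ is
$$g'(t)=h(g(-t)),\qquad g(-\infty)=0.\tag{2}$$
It has a unique solution, which satisfies $W(g(t))+W(g(-t))=2$ (Parisi & Wästlund 2018). This function is increasing and convex, exponentially small at $-\infty$ and asymptotically linear at $+\infty$.

Let $\xi<\zeta<\chi$ be the first three points of a Poisson process on $\mathbb R$ having on average $g(t)$ points below $t$. The law of $\zeta$ has density $g$ with respect to that of $\xi$, so (2) reads
$$g(t)=\langle(t+\zeta)_+\rangle=\langle(t+\xi)_+\,g(\xi)\rangle.\tag{3}$$

With independent copies $\xi_i$ and indices taken modulo $\ell$, define
$$I_\ell(t)=\Bigl\langle\prod_{i=1}^\ell(\xi_i+\xi_{i+1}-t)_+\Bigr\rangle,\qquad
J_\ell(t)=\int_{\mathbb R^\ell}\prod_{i=1}^\ell \mathbf 1\{y_i+y_{i+1}>0\}\,g(y_i-t)\,e^{-g(y_i+t)}\,dy .$$
The contribution of cycles will be
$$A_{\rm cyc}=\frac{\langle\xi_+^2+\zeta_+^2\rangle}2+\sum_{\ell\ge2}\frac1{2\ell}\int_0^\infty I_\ell(t)\,dt+\sum_{\ell\ge3\ \rm odd}\frac1\ell\int_0^\infty J_\ell(t)\,dt .\tag{4}$$

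Next, let $\Pi$ be a Poisson counting process of rate one, and $M(t)=\min(2,\Pi(t))$. Write $s=s(t)$ and $\sigma^2(t)=\operatorname{Var}[M(s)+M(t)]$. The contribution of the relaxation will be
$$A_{\rm LP}=\int_{t_0}^\infty\left[\frac{se^{-s}-e^{-t}}{h(s)^2}+\frac{se^{-s}\sigma^2(t)}{2h(s)^3}\right]dt-\frac{\sigma^2(t_0)}{4h(t_0)^2}.\tag{5}$$

**Theorem.** *Let $L_N$ be the optimal tour length on the complete graph with independent link lengths. If the lengths are exponential with mean one, then*
$$\langle L_N\rangle=\beta+\frac{A_{\rm LP}+A_{\rm cyc}}N+o\Bigl(\frac1N\Bigr).$$
*If they are uniform on $(0,1)$, the same holds with the coefficient*
$$A_{\rm unif}=A_{\rm LP}+A_{\rm cyc}-\tfrac1{12}\langle(\zeta+\zeta')_+^3\rangle,$$
*where $\zeta'$ is an independent copy of $\zeta$.*

Percus (1997) takes lengths uniform on $(0,\frac12)$. In that normalization $\beta_{RL}(1)=\beta/2$ and $A(1)=A_{\rm unif}/\beta$.

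Let us first check that the series converges.

**Lemma 1.** *$I_\ell(0)$ and $J_\ell(0)$ are bounded in $\ell$, and the terms of (4) are $O(\ell^{-2})$.*

*Proof.* For $\ell\ge2$, $J_\ell(0)$ is the trace of the $\ell$th power of the symmetric Hilbert–Schmidt kernel $\mathbf 1\{y+y'>0\}$ on $L^2(ge^{-g}dy)$. This kernel fixes the positive function $g'$, so it has norm one and $J_\ell(0)\le C$. At least half of the $y_i$ are positive, and therefore $J_\ell(t)\le e^{-g'(0)t\ell/2}J_\ell(0)$.

Likewise $I_\ell(t)=\operatorname{Tr}T_t^\ell$, where $T_t$ has kernel $(\xi+\xi'-t)_+$ with respect to the law of $\xi$. By (3), $T_tg=g(\cdot-t)$. Schur's inequality then gives
$$(f,T_tf)\le\langle f(\xi)^2g(\xi-t)/g(\xi)\rangle .$$
If $\|T_t\|\ge\frac12$, the normalized top eigenfunction is at most $C(1+|\xi|)$, so half of its $L^2$ mass lies in a fixed interval. Hence $\|T_t\|\le1-c\min(t,1)$. Finally $I_\ell(t)\le I_2(t)\|T_t\|^{\ell-2}$, and $I_2$ is bounded and integrable. ∎

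## 3. The relaxation

### Model and conventions

We multiply all lengths by $N$ and use the multigraph model of Wästlund (2010). In the graph $G$, each pair of cities is joined by links whose lengths $l_e$ form a Poisson process of rate $1/N$ on $(0,\infty)$. Each city also carries loops at rate $1/(2N)$, and a loop counts twice in the degree. An optimal tour uses no loops and only the shortest link of a pair. Its length $\mathrm{TSP}(G)$ therefore has the law of $NL_N$ with exponential lengths.

Constants $c,C>0$ may change from line to line. We use three scales of smallness:

- A quantity is *negligible* if it is $O(N^{-C})$ for every $C$.
- It is *rare* if it is $O((\log N)^{-C})$ for every $C$.
- The symbol $\varepsilon$ stands for a bound of the form $\exp(-c(\log N)^{1/4})$. It absorbs any factor $\exp(C(\log N)^{1/5})$.

Events are called negligible or rare according to their probability. Negligible events contribute negligibly to the expectations below, and we often omit them. Primal optima are almost surely unique. All estimates remain valid after deleting a prescribed set of $O(\log N)$ cities.

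We use the Mecke formula and the Harris inequality for Poisson processes (Last & Penrose 2017). The Mecke formula gives the expected number of copies of a small graph having some property. One *plants* a copy at random cities of an independent $G$, and integrates the probability of the property over the planted lengths. The result is multiplied by $N/2$ for a link, by $N$ for a directed path, and by $1/(2\ell)$ for a cycle. For $\ell$ links these factors are correct up to $1+O(\ell^2/N)$.

### Primal and dual solutions

For a vector $b$ of degrees, let
$$V(G;b)=\min\{l\cdot z:\ 0\le z_e\le1,\ \deg z=b\}.$$
This is convex in $b$. For integer $b$ the optimum takes values in $\{0,\frac12,1\}$, and the links of value $\frac12$ form disjoint odd cycles, which we call *half cycles*. For half-integer $b$ its values are multiples of $\frac14$.

Write $V=V(G)=V(G;2)$ and let $x$ be the optimum. Since $\sum x_e=N$, it has an even number of half cycles.

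The dual problem is to maximize
$$D_b(y)=b\cdot y-\sum_{e=uv}(y_u+y_v-l_e)_+ .$$
Let $y$ be the maximizer of $D_2$ nearest to $(1,\dots,1)$ in Euclidean distance. Put
$$r_e=l_e-y_u-y_v,\qquad r(z)=\sum_e|r_e|\,|z_e-x_e| .$$
By complementary slackness, for every $z$ with entries in $[0,1]$,
$$l\cdot z=V+r(z)+y\cdot(\deg z-2).\tag{6}$$

**Lemma 2.** *Outside a negligible event, the following holds for every $b\in[1,3]^N$ and every maximizer of $D_b$. Its $k$th largest entry is at most*
$$C\log^2(eN/k)+C(\log N)^2/k,$$
*and all its entries lie in $[-\Lambda,\Lambda]$, where $\Lambda=C\log^2N$.*

*The upper bound on the entries at cities of $G$ persists if four extra cities, with arbitrary links and prescribed degrees at most 3, are attached.*

*Proof.* Let $q(a)=C\log(eN/a)+(\log N)^2/a$. By a union bound, outside a negligible event, every set of $a\le N/100$ cities reaches $30a$ other cities by links shorter than $q(a)$. When $a=\lfloor N/100\rfloor$ it reaches $0.9N$ cities.

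Suppose $a$ cities have dual value above $t>q(a)$. At most $3a$ of their links have primal value 1. So at least $27a$ cities have dual value below $q(a)-t$. The links used by these cities lead to cities with dual value above $t-q(a)$. There are thus at least $(27a-12)/3\ge2a$ such cities in $G$.

At $a=\lfloor N/100\rfloor$ the same argument produces disjoint sets of sizes $0.87N$ and $0.28N$, which is impossible. Summing $q(2^jk)$ over $j$ gives the upper bound. The lower bound follows because each city has a used link, and $y_u+y_v>0$ on used links. ∎

Call a link $uv$ *rigid* if $l_e\le1$ and $y_u,y_v\ge1$. Then $r_e\le-1$ and $x_e=1$. Part (a) of the next lemma is the conditioning argument of Dyer, Frieze & McDiarmid (1986).

**Lemma 3.**

*(a) For $\delta\ge0$, the links with $r_e\le\delta$ determine $x$ and $y$. Given these links, the others form a Poisson process with the original intensity on $\{r_e>\delta\}$.*

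*(b) Given $y$, the non-rigid links, and the number of ends of rigid links at each city, these ends are paired uniformly at random. Re-pairing them, with lengths retained, changes neither $y$ nor $V$.*

*Proof.* Adding or deleting links with $r_e>0$ leaves $D_2$ unchanged near $y$. So does re-pairing rigid links. By concavity, $y$ is unchanged. Both claims then follow from the Mecke formula. ∎

**Lemma 4.** *For large $k$, the probability that $x$ has more than $\log^2k$ half cycles with at most $k$ links is at most $e^{-\log^2k}$.*

*Proof.* On a half cycle $y_u+y_v=l_e>0$, so no two adjacent cities have $y\le0$. Call a link of value $\frac12$ *positive* if both its ends have $y>0$. Each half cycle is odd, and so contains a positive link. Deleting the $n$ positive links leaves $n$ segments, each with an even number of links.

Parametrize the lengths on the half cycles by the values of $y$ there. The Jacobian is 2 per cycle. Now join the segments in any other way into odd cycles, giving each new link $uv$ the length $y_u+y_v$. The new solution is optimal, and the set of optimal dual solutions is the same.

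There are $(j-1)!\,2^{j-1}$ ways to join $j$ segments into a cycle. Conditionally, the cycles are therefore distributed like those of a uniform permutation of the segments, conditioned to have only odd cycles. That condition has probability $p_n\asymp(n+1)^{-1/2}$, so $p_{n-j}/p_n\le C\sqrt{1+j}$. The probability of $i$ or more cycles with at most $k$ segments is thus at most
$$C\sqrt{1+ik}\,(1+\log k)^i/i! .$$
Take $i=\lceil\log^2k\rceil$. ∎

We also need a crude bound, proved in Appendix A.

**Lemma 5.** *There is $K=(\log N)^{C}\ge10\Lambda$ such that $\mathrm{TSP}(G)\le V+K$ outside a negligible event.*

By (6), links longer than $2K$ are then irrelevant, and we delete them unless stated otherwise. Outside a negligible event, no city has more than $4K$ remaining links.

### Two intermediate problems

Put $\ell_0=\lfloor(\log N)^{1/6}\rfloor$. A cycle is *short* if it has at most $\ell_0$ links. Loops and pairs of parallel links count as cycles. A 2-factor is *admissible* if none of its cycles is short.

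For $\lambda\in\{0,1\}$, let $B_\lambda$ be the minimum over admissible 2-factors $z$ of the *cost*
$$l\cdot z+\lambda\sum_{\text{cycles }\Gamma\text{ of }z}\mu(|\Gamma|),\qquad\mu(\ell)=(\log\ell)^{-2}.$$
Put $\Delta_\lambda=B_\lambda-V$. By Lemma 5, $0\le\Delta_\lambda\le K+1$ outside a negligible event. On that event we redefine $B_\lambda=V$ when taking expectations.

We shall prove that $\langle\Delta_0\rangle\to A_{\rm cyc}$ and that $\langle\mathrm{TSP}-B_0\rangle\to0$.

## 4. Stability and the cavity fields

Call a vector $z$ with entries in $\{0,\frac14,\dots,1\}$ *near* if its degrees are at most 3 and
$$r(z)\le N^{0.001},\qquad\|\deg z-2\|_1\le N^{0.001}.$$
Let $Y$ be the maximum of $\|z-x\|_1$ over near $z$.

The next lemma is a quantitative form of the asymptotic essential uniqueness of Aldous (2001). Its proof begins with the isolation argument of Mulmuley, Vazirani & Vazirani (1987). It holds with or without the truncation at $2K$.

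**Lemma 6.** $\langle Y\rangle\le N^{0.91}$.

*Proof.* Put $\delta=N^{-0.1}$ and $n=\lceil N^{0.6}\rceil$. Call $e$ *loose* if $x_e$ changes when $l_e$ is lowered by $5\delta$. As a function of $l_e$, $x_e$ is monotone with at most two jumps. The expected number of loose links is therefore at most $5\delta N$.

An *alternating walk* alternately raises links with $x_e<1$ and lowers links with $x_e>0$, no link playing both roles. Its weight is the sum of the $|r_e|$ along it. A closed alternating walk is a feasible direction at $x$. If its weight is at most $4\delta$, every link it raises is loose.

Call $e$ *deep* if it is raised by an alternating walk of weight at most $\delta$ such that:

- before $e$, the walk raises $n$ links $u_iv_i$ with distinct heads $v_i$;
- after $e$, it raises $n$ links $u'_jv'_j$ with distinct tails $u'_j$;
- the values of $y$ at all the tails $u_i,u'_j$ lie in one interval of length $\delta$.

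This property depends only on the links with $r_e\le\delta$. It implies $y_{u_j'}+y_{v_i}\ge-2\delta$. By Lemma 3(a), the number of links $u'_jv_i$ with $2\delta<r\le3\delta$ is Poisson with mean at least $n^2\delta/2N\ge N^{0.1}/2$. Any such link closes an alternating walk through $e$ of weight at most $4\delta$. Outside a negligible event, all deep links are thus loose.

Now let $z$ be near. Decompose $4(z-x)$ into alternating walks, of which $O(N^{0.001})$ are open. Their total weight is $4r(z)$. Closed walks of weight at most $\delta$ raise only loose links. Cut the remaining walks into $O(N^{0.001}/\delta)$ pieces of weight at most $\delta$, discarding as many links.

Within a piece, sort the raised links into $O(\Lambda/\delta)$ classes by the value of $y$ at their tail. Each city is met by at most 12 raised steps. So all but $O(n)$ members of each class are deep. This leaves $O(N^{0.81})$ raised steps on links that are not loose. Each link is raised at most four times, and the numbers of raised and lowered steps differ by $O(N^{0.001})$. ∎

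Suppose $z$ is computed from the graph, possibly with extra randomness, and is near outside a negligible event. For a planted link $e$, the Mecke formula turns Lemma 6 into
$$\Bigl\langle\int\bigl|z_e(G+e)-x_e(G+e)\bigr|\,dl_e\Bigr\rangle\le3N^{-0.09}.\tag{7}$$

**Corollary 7.** *Let $F$ be a planted path of at most $\ell_0$ links, or two independently planted links, with lengths uniform on $(0,2K)$. Except with probability $N^{-0.05}$,*
$$|\Delta_\lambda(G+F)-\Delta_\lambda(G)|\le N^{-0.03}.$$

*Proof.* Add the links one at a time. The derivative of $\Delta_\lambda$ in the length of the newest link is $z_e-x_e$, where $z$ attains $B_\lambda$. At length $2K$ that link is unused. Each link of $G$ ends $N^{o(1)}$ paths of at most $\ell_0$ links, and $G$ has $O(KN)$ links. As in (7), the mean absolute change is therefore at most $N^{-0.09+o(1)}$. Apply Markov's inequality. ∎

Let $\xi_v\le\zeta_v\le\chi_v$ be the successive increments of $V(G;b)$ as $b_v$ runs through $0,1,2,3$, all other degrees being 2. These are the *cavity fields* of $v$. Since $y$ is a subgradient,
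$$\zeta_v\le y_v\le\chi_v.$$
We write $1_v$ for the unit vector at $v$.

**Lemma 8.** *Fix $a\in\{0,\frac12,1\}^k$ with integer sum, where $k=O(\ell_0)$. For distinct random cities $u_i$, except with probability $\varepsilon$,*
$$V\Bigl(G;2-\sum a_i1_{u_i}\Bigr)=V-\sum a_i\zeta_{u_i}+O(\varepsilon).$$

*Proof.* We work without truncation. Put $\theta(u,v)=V-V(G;2-1_u-1_v)$. Fix $b\in\{1,\frac32,2\}^N$, equal to 2 at all but $O(\ell_0)$ cities. For random $u,v$, put
$$f_b(\alpha)=V(G;b-\alpha1_u-\alpha1_v).$$
We claim that, except with probability $\varepsilon$,
$$f_b(\alpha)=f_b(0)-\alpha\,\theta(u,v)+O(\varepsilon),\qquad0\le\alpha\le1.\tag{8}$$

*A bound on the slopes.* Put $t=\sqrt{\log N}$. Consider the problem at $\alpha=1$, and let $\tilde y$ be an optimal dual solution with $u$ deleted. Suppose no link $up$ is shorter than $\tilde y_p-t/2$. Extending $\tilde y$ by the value $-t/2$ at $u$ then beats every dual vector with $y_u<-t/2$.

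The links at $u$ are independent of $\tilde y$. By Lemma 2, our supposition fails with probability at most $Ce^{-c\sqrt t}\le\varepsilon$. The same holds at $v$. Hence $-f_b'\ge-t$ on $(0,1)$, and likewise $-f_2'\ge-t$.

*Comparison of the slopes.* Plant $e=uv$. Its value $x^b_e$ in the optimum for $b$ minimizes $\alpha l_e+f_b(\alpha)$. Consequently
$$\int_0^1|f_b'-f_2'|\,d\alpha=\int_{-t}^\infty|x_e^b-x_e|\,dl_e .$$
Adding $t$ to every link at $u$, and $2t$ to its loops, changes no optimal solution. The shifted graph has density at most $e^t$ with respect to the original law. So (7) extends to the range $l_e>-t$, at the price of a factor $e^t=N^{o(1)}$.

Apply this to $x^b$, which is near by (6) and Lemma 2. It shows that $f_b'$ is close to $f_2'$. Apply it also to the optimal tour. It shows that $x_e=\frac12$ only on a very short interval of lengths, so $f_2'$ is nearly constant. This proves (8).

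*From pairs to single cities.* Convexity and (8) with $b=2$, $\alpha=\frac12$ give
$$\theta(u,v)\ge\zeta_u+\zeta_v-\varepsilon.$$
Convexity and (8) with $b=2-1_p$, $\alpha=\frac12$ give
$$2\zeta_p+\theta(u,v)\ge\theta(p,u)+\theta(p,v)-\varepsilon .$$
Sum the second inequality over the three choices of the distinguished city, and compare with the first. We obtain $\theta(u,v)=\zeta_u+\zeta_v+O(\varepsilon)$.

Finally, $a$ consists of at most one single entry 1, together with pairs of equal entries. Remove the single entry first, then apply (8) to each pair. ∎

Let $\Phi_v$ be the piecewise linear function on $[0,3]$ with slopes $\xi_v,\zeta_v,\chi_v$ on the three unit intervals, and $\Phi_v(2)=0$.

**Proposition 9.** *Let $U$ be a random set of at most $2\ell_0$ cities. The following statements hold except with probability $\varepsilon$.*

*(a) Let $F$ be any set of extra links within $U$. Let $b$ be integer, with $0\le b\le3$ on $U$ and $b=2$ elsewhere. Then*
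$$V(G+F;b)-V(G)=\min_{z\in\{0,\frac12,1\}^F,\ \deg z\le b}\Bigl[l\cdot z+\sum_{v\in U}\Phi_v(b_v-\deg_vz)\Bigr]+O(\varepsilon).\tag{9}$$
*The true optimum, restricted to $F$, attains this minimum up to $O(\varepsilon)$.*

*(b) Under a suitable coupling, the triples of cavity fields on $U$ are within $\varepsilon$ of independent copies of $(\xi,\zeta,\chi)$. These copies are independent of $G$.*

*Proof.* (a) Except with probability $N^{-1+o(1)}$, the links of $G$ at $U$ lead to distinct cities outside $U$. These cities are uniformly random given $G-U$. There are at most $K^{C\ell_0}$ possible half-integral assignments to those links, and each has integer sum. Apply Lemma 8 in $G-U$ to all of them.

A link $vu$, with $v\in U$, then has the effective length $l_{vu}-\zeta_u(G-U)$. This gives (9), with the three smallest effective lengths at $v$ as the slopes of $\Phi_v$. The case $F=\emptyset$ identifies these slopes with the cavity fields of $v$, up to $\varepsilon$.

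(b) Repeat the computation with one more degree removed at a random city $u\notin U$. It shows that $\zeta_u(G)=\zeta_u(G-U)+O(\varepsilon)$. Thus the function
$$g_G(t)=N^{-1}\sum_u(t+\zeta_u)_+$$
changes by at most $\varepsilon$ when $U$ is deleted.

Given $G-U$, the effective lengths at the cities of $U$ form independent Poisson processes. Their mean function is $g_{G-U}$ on $(-\infty,K]$. Taking $|U|=2$ computes the first two moments of the empirical distribution function of the triples. At each point, this function is within $\varepsilon$ of the one for the first three points of a Poisson process with mean function $g_G$. The estimate is uniform, by monotonicity and a grid, since $g_G'\le1$. In particular,
$$g_G'(-t)=N^{-1}\#\{u:\zeta_u>t\}=h(g_G(t))+O(\varepsilon).$$

We now use the conserved quantity of Parisi & Wästlund (2018). The function $W(g_G(t))+W(g_G(-t))$ has derivative $O(\varepsilon)$, and equals $2+O(\varepsilon)$ at $t=3\Lambda$. Hence $g_G(0)=t_0+O(\varepsilon)$. Gronwall's inequality for the pair $(g_G(t),g_G(-t))$ gives
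$$|g_G(t)-g(t)|\le\varepsilon e^{|t|}.$$
Use this for $|t|\le\frac12\log(1/\varepsilon)$. The limiting triple has a bounded density and exponential tails, so the empirical law is within $\varepsilon$ of its law in the Prokhorov metric. Given $G$, the triples on $U$ are sampled from the empirical law, and the coupling follows. ∎

In our applications the lengths on $F$ are uniform on $(0,2K)$ and $|F|\le2\ell_0$. Two candidates in (9) then come within $O(\varepsilon)$ of each other only with probability $\varepsilon$. Thus (9) also determines the values of $x$ on $F$.

## 5. Short cycles

Call a short cycle of $G$ *active* if $x_e>0$ on all its links. Let $\mathcal N$ be the number of active cycles.

**Proposition 10.** *We have $\mathbb P(\mathcal N=0)\ge(\log N)^{-C}$, and*
$$\langle\Delta_0\rangle=A_{\rm cyc}+\langle\Delta_0\mid\mathcal N=0\rangle+o(1).$$

*Proof.* Plant a cycle $\Gamma$ with $\ell\le\ell_0$ links. An admissible 2-factor must omit one of them, so
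$$B_0(G+\Gamma)=\min_{e\in\Gamma}B_0(G+\Gamma-e).$$
Corollary 7 applies to each path $\Gamma-e$. Except with probability $\varepsilon$, it gives
$$\Delta_0(G+\Gamma)=\Delta_0(G)+\gamma+O(\varepsilon),\qquad\gamma=\min_{e\in\Gamma}V(G+\Gamma-e)-V(G+\Gamma).\tag{10}$$

We evaluate $\gamma$ by (9). A unique minimizer of (9) cannot take the value $\frac12$ on a maximal path or on an even cycle, since it could then be perturbed in both directions. So $\Gamma$ can be active in two ways.

*As a subtour.* All its links have value 1 exactly when $l_i<\xi_i+\xi_{i+1}$ for every $i$. In this case
$$\gamma=\min_i(\xi_i+\xi_{i+1}-l_i).$$
The mean volume of lengths for which this occurs with $\gamma>t$ is $I_\ell(t)$.

*As a half cycle.* Here $\ell$ is odd. Write $l_i=y_i+y_{i+1}$, a change of variables with Jacobian 2. The condition is $\xi_i<y_i<\zeta_i$ for every $i$.

An integer assignment gives some city degree 0 or 2 on $\Gamma$. These cost an extra $\zeta_i-y_i$ and $y_i-\xi_i$ respectively. For $\ell\ge3$ either defect can occur alone, at any city. Hence
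$$\gamma=\min_i\min(\zeta_i-y_i,\ y_i-\xi_i).$$
Since $\mathbb P(\xi<y-t,\ \zeta>y+t)=g(y-t)e^{-g(y+t)}$, the mean volume with $\gamma>t$ is $2J_\ell(t)$.

For a loop, both cases together give $\gamma=(\zeta-l/2)_++(\xi-l/2)_+$.

With the combinatorial factor $1/(2\ell)$, the total intensity of active cycles is
$$\nu=\sum_{\ell\le\ell_0}\frac{I_\ell(0)+2J_\ell(0)\mathbf 1\{\ell\text{ odd}\}}{2\ell}\le C\log\ell_0 .$$
The intensity weighted by $\gamma$ is the partial sum $a$ of (4) over $\ell\le\ell_0$.

Planting an active cycle raises $\mathcal N$ by exactly one, except with probability $\varepsilon$. Indeed, it meets or creates another short cycle only with probability $N^{-1+o(1)}$. A disjoint short cycle keeps its status, because (9) splits when the two cycles are planted together.

For $0\le\alpha\le1$, put $p(\alpha)=\langle\alpha^{\mathcal N}\rangle$ and $q(\alpha)=\langle\Delta_0\,\alpha^{\mathcal N}\rangle$. The Mecke formula, (10) and the independence in Proposition 9(b) give
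$$p'=\nu p+O(\varepsilon),\qquad q'=\nu q+ap+O(\varepsilon).$$
Therefore $p(0)=e^{-\nu}+O(\varepsilon)$ and $q(1)=q(0)/p(0)+a+O(\varepsilon)$. By Lemma 1, $a\to A_{\rm cyc}$. ∎

## 6. Long half cycles

A half cycle can be *rounded* at any of its cities. Its links are set alternately to 0 and 1, so that this city alone loses one degree. Rounding does not change $r$. We shall repair the resulting defects in pairs.

**Proposition 11.** $\langle\Delta_0\mid\mathcal N=0\rangle\to0$.

*Proof.* Since $\Delta_0\le K+1$ and $\mathbb P(\mathcal N=0)\ge(\log N)^{-C}$, rare events may be discarded. Let $m$ be an even integer nearest to $\exp((\log N)^{1/5})$, and put $\tau=(\log N)^{-10}$. Below, $t$ ranges over the powers of 2 in $[\tau,1]$.

*Step 1: many degrees can be removed cheaply at once.* Let
$$Q_t=\{u:\ \zeta_u\ge1,\ \chi_u-\zeta_u\le t\}.$$
By Proposition 9, except with probability $\varepsilon$, we have $|Q_t|\ge ctN$, and planting a link changes $Q_t$ by at most $\varepsilon N$ cities.

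Draw a sequence $S$ of $m$ cities independently from $Q_t$. Join them in consecutive pairs by links of length zero, one pair at a time. At each stage the optimal tour, restricted to $G$, is near.

At a given stage, plant a uniformly random link $e=uv$. If the earlier pairs were drawn from $Q_t(G+e)$, estimate (7) would apply to this restricted tour. That draw can be coupled with the draw from $Q_t(G)$, with failure probability $\varepsilon$. Integrating over $l_e$, we find that setting $l_e=0$ shortens the tour by at least
$$\int x_e\,dl_e-\varepsilon=(\zeta_u+\zeta_v)_+-O(\varepsilon),$$
except with probability $\varepsilon$. Conditioning on $u,v\in Q_t$ costs only a factor $(ct)^{-2}$.

The final tour therefore has length at most $V+K+1-\sum_{u\in S}\zeta_u$. It uses the last added link, and by symmetry all of them, except with probability $\varepsilon$. Its restriction $z_S$ to $G$ has degrees $2-1_S$. By (6),
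$$r(z_S)\le K+1+tm\le2tm .$$

*Step 2: a reserve of links.* More than half of the cities on a half cycle have $y>0$. On each half cycle, designate the first $\lceil(\log N)^{30}\rceil$ of these as *ports*, or all of them if there are fewer. We set aside two kinds of links:

- *entry links*, namely all links at ports with $0<r_e\le1$;
- *closing links*, obtained by selecting each other link with $\tau<r_e\le2\tau$ independently with probability $N^{-1/2}$.

Let $\mathcal F$ be generated by the remaining links. It determines $x$, $y$ and $\mathcal N$. By Lemma 3(a), the reserve is Poisson given $\mathcal F$. Balls of radius $\ell_0$ contain $N^{o(1)}$ cities, so a reserved link lies on a short cycle only with probability $N^{-1/2+o(1)}$.

Call a link *forbidden* if $x_e=0$ and it lies on a short cycle of unreserved links. Outside a rare event there are at most $\sqrt m/2$ forbidden links and entry links. Delete them from $z_S$. Also, $z_S$ has at most $2m/\tau$ links with $r_e>\tau$, so it contains a closing link with probability at most $N^{-0.4}$.

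Thus the following $\mathcal F$-measurable statement holds outside a rare event.

> For each $t$ there is a set $Q'_t$ of at least $ctN$ cities, none a port and all with $y\ge1$, with this property. For all but a fraction $\varepsilon$ of the sequences $S\in(Q'_t)^m$, there is a set $z_S$ of unreserved, unforbidden links with $\|\deg z_S-(2-1_S)\|_1\le\sqrt m$ and $r(z_S)\le2tm$.

Choose $Q'_t$ and $z_S$ as functions of $\mathcal F$, with $z_S$ independent of the order of $S$.

*Step 3: entering the sets $Q'_t$.* Assume $\mathcal N=0$, so that no half cycle is short. List the half cycles $\Gamma_1,\Gamma_2,\dots$ by decreasing size, and pair them consecutively. Put
$$k_i=\min(|\Gamma_{2i}|,(\log N)^{30}),$$
and let $t_i$ be $k_i^{-1/3}$ rounded up to a power of 2. By Lemma 4, outside a rare event there are at most $\log^2N$ half cycles, and
$$\sum_it_i\le C\sum_{k=2^j\ge\ell_0}k^{-1/3}\log^2k+C\tau\log^2N=o(1).\tag{11}$$

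Consider either cycle $\Gamma_j$ of the $i$th pair. The number of entry links from its ports to $Q'_{t_i}$ with $r_e\le t_i$ is Poisson with mean at least $ck_i^{1/3}$. Outside a rare event such a link exists for every $j$. Take the one with least $r_e$, and call it $d_ju_j$. Given $\mathcal F$ and the ports $d_j$, the cities $u_j$ are independent and uniform in their sets.

Round each $\Gamma_j$ at $d_j$. This gives an integer solution $z$ with $r(z)=0$.

*Step 4: repairing the $i$th pair.* Split the closing links at random into $\lceil\log^2N\rceil$ classes, one for each pair. Suppose the earlier pairs have been repaired. Then $z$ has degree 2 except at the remaining $d_j$, and it is independent of $u_{2i-1},u_{2i}$.

Complete these two cities to an independent sample $S$ of size $m$ from $Q'_{t_i}$. Decompose $z_S-z$ into link-disjoint alternating trails, by a rule that ignores the order of $S$. All but $O(\sqrt m)$ members of $S$ are joined in pairs by trails that remove one degree at each end. Give a trail the weight $\sum|r_e|\,|(z_S)_e-x_e|$. The weights sum to at most $2t_im$.

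The sample is exchangeable. Except with probability $O(m^{-1/2})$, our two cities are therefore joined by such trails to two other members of $S$. Let $\omega$ be the mean weight of these two trails given $u_{2i-1},u_{2i}$, counting zero in case of failure. Then $\langle\omega\rangle\le8t_i$.

For all but a fraction $O(m^{-1/2})$ of the choices of $u_{2i-1},u_{2i}$, at least a quarter of the completions succeed with weight at most $2\omega$. A given pair of cities occurs in the completion with probability at most $m^2/|Q'_{t_i}|^2$. So at least $|Q'_{t_i}|^2/4m^2$ ordered pairs arise as the far ends of two such trails.

The mean number of closing links of class $i$ joining these pairs is $N^{1/2-o(1)}$. Outside a negligible event there is one. Apply the two corresponding trails to $z$, and add this closing link and the two entry links. Both defects are repaired, and $r(z)$ grows by at most $2\omega+4t_i$.

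*Conclusion.* At the end $z$ is a 2-factor with no forbidden link. It is admissible: no short cycle contains a reserved link, and every other short cycle contains a forbidden link because $\mathcal N=0$. By (6), $\Delta_0\le r(z)$. Given $\mathcal F$, the mean of $r(z)$ on the event of success is at most $20\sum t_i$. Now use (11). ∎

## 7. Long subtours

It remains to pass from an admissible 2-factor to a tour. We do not construct the tour. We show instead that the small penalty $\mu$ already forces the optimum of $B_1$ to be a single cycle.

### Typical stretches of the optimum

A *run* is a path all of whose links have $x_e=1$. A non-rigid link $e$ with $x_e=1$ is *$\delta$-special* if its two neighbors in $x$ are rigid and $V(G-e)<V+\delta$.

**Lemma 12.** *Let $j=\lfloor\sqrt{\ell_0}\rfloor$.*

*(a) For some $c_1>0$, the expected number of runs of $j$ links with fewer than $c_1j$ rigid links is at most $Ne^{-cj}$.*

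*(b) If $(\log N)^{-4}\le\delta\le\frac14$, there are at least $c\delta N$ $\delta$-special links, except with probability $\varepsilon$.*

*Proof.* Plant a path and use Proposition 9. The path is a run when every *slack* $\xi_i+\xi_{i+1}-l_i$ is positive, with $\zeta$ in place of $\xi$ at the two end cities.

Integrate over the lengths and use (3). The resulting measure has total mass $\langle g(\xi)^2\rangle=2$. After normalization, the interior $\xi_i$ form a Markov chain. Its transition density with respect to the law of $\xi$ is
$$(\xi+\xi')_+\,g(\xi')/g(\xi).$$
Given the chain, the interior lengths are independent and uniform on their ranges.

From a negative state the chain moves to a positive one. From a positive state it enters $[2,3]$ with probability at least $c$. In each block of ten steps, the following pattern therefore has conditional probability at least $c\delta$:

- six consecutive cities have $\xi\in[2,3]$;
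- the first and fifth links between them have slack below $\frac14$;
- the second and fourth have length below 1;
- the third has slack below $\delta/2$.

Deleting the link $vv'$ from the run, and refilling $v'$ from outside, removes a degree at $v$. The saving is $\xi_v$ minus the slack of that link. So the four middle cities have $y\ge\frac74-\varepsilon$. The second and fourth links are then rigid, and the third is $\delta$-special.

Part (a) follows from a Chernoff bound with $\delta=\frac14$.

For (b), let $Z$ count the paths $P$ of seven links that satisfy the run condition and show the pattern, with fields computed in $G-P$. Planting one path gives $\langle Z\rangle=N(c_\delta+O(\varepsilon))$, where $c_\delta\ge c\delta$. Planting two gives $\langle Z^2\rangle=N^2(c_\delta^2+O(\varepsilon))$. Apply Chebyshev's inequality. In expectation, all but $\varepsilon N$ of these paths yield a special link, and each link arises at most twice. ∎

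Put $w=\lceil\exp((\log\log N)^2)\rceil$ and $\eta=\exp(-\ell_0^{1/4})$. Both $1/\sqrt w$ and $\eta w$ are rare. We use two choices of parameters:
$$(\delta,w_0)=\bigl((\log\log N)^{-7},\ \lfloor\ell_0/2\rfloor\bigr)\quad\text{or}\quad\bigl((\log N)^{-4},\ \lceil(\log N)^6\rceil\bigr).\tag{12}$$

Let $z$ attain $B_1$. Call $e\in z$ *separating* if there is an admissible 2-factor $z^e$ such that:

- its cost is at most $B_1+2\delta$;
- it contains the $w$ links of $z$ on each side of $e$;
- these two paths are not within $N^{0.994}$ steps of each other along $z^e$.

**Lemma 13.** *For either choice in (12), in expectation all but $\eta N$ links of $z$ have a separating link among the next $w_0$ links in each direction.*

*Proof.* Condition as in Lemma 3(b). From an end of a rigid link, follow the non-rigid links of $x$ until another such end is reached. Call this possibly empty run a *stretch*. The procedure fails only if it meets a half cycle. This concerns at most $2Y$ ends, since comparison with a tour shows that $x$ has at most $2Y$ links of value $\frac12$.

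By Lemma 12(b) there are at least $cN$ rigid links. Along a run, each successive rigid link leads to a uniformly random unexposed end. A given set of $N^{0.95}$ ends is therefore met within $2w$ steps with probability at most $N^{-0.04}$.

If $e$ is $\delta$-special, the optimum $x^e$ of $G-e$ has $r(x^e)<\frac14$. Being half-integral, it retains every rigid link. Re-pairing thus affects neither the special links nor the values of $x^e$ on non-rigid links.

*Special links are frequent along $z$.* Since $\|z-x\|_1\le Y$, all but $O(wY)$ paths of at most $3w$ links in $z$ are runs. The penalty allows $z$ at most $(K+1)\log^2N$ cycles, so cycles with fewer than $3w$ links can be ignored.

By Lemma 12(a), we may restrict attention to runs of $w_0$ links that have a rigid link in every $j$ steps. Such a run contains at least $w_0/2j$ consecutive stretches. By Lemma 12(b), each is a special link with conditional probability at least $c\delta$. The expected number of these runs containing no special link is at most
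$$CNw_0\bigl(e^{-c\delta w_0/j}+\varepsilon\bigr)=o(\eta N).$$

*Almost all special links are separating.* Except with probability $N^{-0.03}$ we have $Y\le N^{0.94}$. The stretches altered by $x^e$ then have at most $N^{0.95}$ ends. By the random pairing, in expectation for all but $O(N^{0.97})$ special $e$, the runs of $w$ links on both sides of $e$ exist, are disjoint, and survive in $x^e$.

Let $z^e$ attain $B_1(G-e)$. By the Mecke formula we may view $e$ as planted in $G-e$, so that its ends are uniformly random cities. Each of the following events then has probability at most $N^{-0.004}$:

- $\Delta_1(G-e)>\Delta_1(G)+\delta$, by Corollary 7;
- a run of $x^e$ with $w$ links, starting at an end of $e$, is not contained in $z^e$, by Lemma 6;
- the ends of $e$ are within $N^{0.995}$ steps along $z^e$.

These exclude at most $N^{0.997}$ links in expectation. The remaining special links are separating whenever $z$ agrees with $x$ for $w$ steps around them. ∎

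### Making two links rigid

Let $z$ attain $B_\lambda$. An *eligible pair* is an ordered pair of oriented links that lie on different cycles of $z$, and on no short cycle of $G$.

**Lemma 14.** *Restrict to eligible pairs with some property depending only on the pair's position in $z$, on $z$, and on the lengths of its other links. Let $\kappa\ge1$. Up to a negligible term, the expected number of such pairs with both links rigid is at least $c\kappa^{-2}$ times the expected number with both lengths at most $\kappa$.*

*Proof.* Dividing the two lengths by $\kappa$ keeps $z$ optimal and has Jacobian $\kappa^{-2}$. So we may take $\kappa=1$.

Use the Mecke formula to condition on $z$ and on the graph with the four end cities deleted. We may assume that this graph satisfies Lemma 2. The links outside $z$ at the four cities are then Poisson, conditioned on the decreasing event that $z$ is optimal and the pair is eligible.

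Fix a large constant $R$. By the Harris inequality, with probability at least $e^{-4R-1}$, none of these links is shorter than $R$ or has both ends among the four cities. Condition on this as well.

Let $v$ be one of the four cities, and delete its links outside $z$. Let $\tilde D$ be the resulting dual objective. Among its maximizers subject to $y_v\le1$, let $\tilde y$ be nearest to $(1,\dots,1)$. Only two links remain at $v$, so $\tilde D$ is nondecreasing in $y_v$ and $\tilde y_v=1$.

The constraint on $y_v$ merely allows $v$ to have degree below 2, so Lemma 2 applies to $\tilde y$. By the Harris inequality again, the probability that a deleted link $vu$ is shorter than $1+\tilde y_u$ is at most
$$N^{-1}\sum_u(\tilde y_u+1-R)_+\le\tfrac18,$$
where $u$ runs over the other $N-4$ cities.

Suppose there is no such link. If $y_v<1$, then
$$D_2(y)\le\tilde D(y)\le\tilde D(\tilde y)=D_2(\tilde y)\le D_2(y).$$
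The nearest-point rule now forces $y=\tilde y$, a contradiction. So $y_v\ge1$. By a union bound, this holds at all four cities with probability at least $\frac12$. ∎

### Switching

**Lemma 15.** *Let $k\ge\ell_0/2$. Count the eligible pairs of rigid links whose first link lies on a cycle with $\ell\in[k,2k)$ links.*

*(a) For $\lambda=0$, the expected number is at most $CkN$. If we also require that fewer than $c_1\ell/4$ other links of that cycle have length at most 1, it is $kN$ times a rare quantity.*

*(b) For $\lambda=1$, the expected number is $kN$ times a rare quantity.*

*Proof.* Replace the links $e_1=v_1v_2$ and $e_2=v_3v_4$ by $f_1=v_1v_3$ and $f_2=v_2v_4$, keeping their lengths. Call the new graph $G'$. This switch preserves the measure on graphs with two marked links. It also preserves $y$ and $V$, and $f_1,f_2$ are rigid.

The optimum $z$ becomes an admissible 2-factor $z'$ in which two cycles have merged. Its cost is at most $B_\lambda(G)-\lambda\mu(\ell)$. We shall count the pairs $(f_1,f_2)$ in $G'$ that can arise.

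*A constraint on the pair.* Let $\tilde z$ be an admissible 2-factor of $G'$ whose cost exceeds that of $z'$ by at most $\lambda(\log\ell)^{-3}$. It must contain $f_1$ or $f_2$. Otherwise it would contradict the unique optimality of $z$ in $G$.

Suppose it contains both, and undo the switch in $\tilde z$. The result is admissible in $G$, because $e_1$ and $e_2$ lie on no short cycle. For $\lambda=0$ this forces $\tilde z=z'$.

For $\lambda=1$, undoing the switch must raise the penalty by at least $\mu(\ell)-(\log\ell)^{-3}$. It must therefore split a cycle, into parts with $n\le n'$ links, where $n>\ell_0$. Since $\mu$ is convex, the rise is
$$\mu(n)+\mu(n')-\mu(n+n')\le2\mu(n)-\mu(2n).$$
For $n\ge10\ell$ this is at most $\mu(\ell)-(2\log5+o(1))(\log\ell)^{-3}$, which is too small. We conclude:

> $(*)$ In every such $\tilde z$ containing both links, they lie on one cycle. The shorter arc between them has at least $\ell_0$ and fewer than $20k$ links.

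This also holds for $\lambda=0$.

*Pairs not both in the optimum.* Let $z^*$ attain $B_\lambda(G')$, and suppose $f_1\notin z^*$. By (6), $z^*$ omits at most $K+1$ rigid links, so there are few choices for $f_1$.

Consider the best admissible 2-factor containing $f_1$. It costs no more than $z'$. Either it omits $f_2$, which leaves at most $K+1$ choices, or $(*)$ applies, which leaves $O(k)$ choices. The case $f_2\notin z^*$ is symmetric. In all there are $O(K(K+k))$ such pairs, a rare fraction of $kN$.

From now on $f_1,f_2\in z^*$.

*Proof of (a).* Here $z^*=z'$, and the two links are separated by $\ell-1$ links of $z^*$. There are $O(kN)$ such pairs.

Under the additional requirement, divide the path between them into blocks of $j$ links. At least half of the blocks have fewer than $c_1j$ links of length at most 1. By Lemmas 6 and 12(a), the expected number of such blocks in $z^*$, over all positions, is at most $Ne^{-cj}$. Double counting bounds the expected number of pairs by $CkNe^{-cj}$.

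*Proof of (b) for $k\le w/100$.* Take the first choice in (12), so that $2\delta\le(\log\ell)^{-3}$. If the shorter arc between $f_1$ and $f_2$ contained a separating link $e$, then $z^e$ would violate $(*)$. This arc has more than $w_0$ links, so $f_1$ is exceptional in Lemma 13. The expected number of pairs is $O(\eta kN)$.

*Proof of (b) for $w/100<k\le N^{0.99}$.* Take the second choice in (12). Cut the cycles of $z^*$ into blocks of between $\sqrt w$ and $2\sqrt w$ links. Discard cycles too small for this, and blocks containing an exceptional link of Lemma 13. The discarded links account for $O(\eta\sqrt w\,kN)$ pairs in expectation.

Fix a remaining block. There are $O(K\sqrt w)$ rigid links omitted by some $z^e$ with $e$ a separating link of the block. These give $O(Kw)$ pairs with $f_1$ in the block.

Take any other $f_2$. Suppose two links $f_1,f_1'$ of the block both form a pair with it, and have at least $w_0$ links between them. Then a separating link $e$ lies between them. In $z^e$ both are within $20k$ steps of $f_2$, by $(*)$. Yet they are at least $N^{0.994}$ steps apart, a contradiction.

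Each of the $O(k)$ possible links $f_2$ therefore has $O(w_0)$ partners in the block. Summing over the blocks gives
$$O\bigl(kN(w_0+K)/\sqrt w\bigr)$$
pairs, a rare fraction of $kN$.

*Proof of (b) for $k>N^{0.99}$.* We have $\Delta_1(G)-\Delta_1(G')\ge(\log N)^{-2}$. Both graphs arise by planting two links in $G-e_1-e_2$. By Corollary 7, the expected number of pairs is $O(K^2N^{1.95})\le kN^{0.97}$. ∎

**Proposition 16.** $\langle\mathrm{TSP}-B_0\rangle\to0$.

*Proof.* By a first moment bound, except with probability $N^{-1+o(1)}$, no connected subgraph with at most $2\ell_0^2$ links contains two cycles. Work on this event. At most a fraction $1/\ell_0$ of any long cycle then lies on short cycles. Also $V\le CN$ by Lemma 2, so three quarters of the links of either optimum are shorter than a constant $\kappa_0\ge1$.

Take a cycle of the optimum with $\ell\in[k,2k)$ links, where $\ell\le N/2$. It supplies the first link of at least $ckN$ eligible pairs. If at least $c_1\ell/4$ of its links have length at most 1, then $ckN$ of these pairs have both lengths at most $\kappa_0$.

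For $\lambda=0$, apply Lemmas 14 and 15(a). Use $\kappa=\kappa_0$ for cycles of the latter kind, and $\kappa=2K$ for the others. The expected number of cycles in each dyadic range is bounded by a constant. Evaluating the penalty on this optimum gives
$$\langle B_1-B_0\rangle\le\mu(N/2)+C\sum_{k=2^i\ge\ell_0/2}\mu(k)+o(1)=o(1).$$

For $\lambda=1$, apply Lemma 14 with $\kappa=2K$, and Lemma 15(b). Outside a rare event the optimum has no cycle with at most $N/2$ links, so it is a tour. Then $B_0\le\mathrm{TSP}\le B_1$. On the rare event use Lemma 5. ∎

## 8. Conclusion

*Proof of the Theorem.* Appendix B shows that $\langle V\rangle=N\beta+A_{\rm LP}+o(1)$. Propositions 10, 11 and 16 give $\langle\mathrm{TSP}-V\rangle\to A_{\rm cyc}$. This settles the exponential case.

Uniform lengths, multiplied by $N$, are obtained from the untruncated graph by setting $\tilde l=N(1-e^{-l/N})\le l$. If $l_e\le4\Lambda$, then $\tilde l_e\ge l_e-8\Lambda^2/N$. Otherwise $\tilde l_e-y_u-y_v\ge\min(r_e,N)/20$. Every tour $z$ thus satisfies
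$$\tilde l\cdot z\ge V-8\Lambda^2+\min(r(z),N)/20 .$$
So the optimal tour for $\tilde l$ has $r(z)=O(K+\Lambda^2)$. Both optimal tours are near, and use only links of polylogarithmic length.

On these links $\tilde l=l-l^2/2N+O(l^3/N^2)$. By Lemma 6, the two optimal values differ in mean by $\langle\sum x_el_e^2\rangle/2N+o(1)$. By Proposition 9, this tends to
$$\frac14\int_0^\infty l^2\,\mathbb P(l<\zeta+\zeta')\,dl=\frac1{12}\langle(\zeta+\zeta')_+^3\rangle .\qquad∎$$

The scaling law (1) therefore holds to first order at $d=1$, for both distributions. Each short subtour or half cycle of the relaxation adds an amount fixed by the cavity fields around it. All the longer cycles together add $o(1/N)$.

Two questions remain. For $d\ne1$ there is no exact formula for the relaxation, and several of our arguments use the constant density of lengths. We have also not identified the next order. A heuristic cutoff of (4) at $\ell\sim\sqrt N$ suggests a term near $N^{-3/2}$, as Lucibello, Parisi & Sicuro (2017) proposed for matching. If this is right, the expansion (1) does not continue in integer powers of $1/N$.

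## Appendix A. A crude bound on the tour

We prove Lemma 5, working without truncation. Round each half cycle at its first city. The result $z$ consists of paths and of $Z$ cycles. By Lemma 4 there are at most $\log^2N$ paths, and $l\cdot z\le V+\Lambda\log^2N$. Every link of $z$ has length at most $2\Lambda$.

*The number of cycles.* Put $\alpha=\Lambda^{-8}$. Call a cycle *cheap* if its links have length at most $2\Lambda$ and more than a quarter are shorter than $\alpha$. The expected number of cheap cycles is at most $\sum_\ell(4\Lambda\alpha^{1/4})^\ell<1$. The probability of $i$ disjoint ones is thus at most $1/i!$, which is negligible for $i\ge\log^2N$.

At least half the links of any cycle of $z$ have $x_e=1$. If the cycle is not cheap, a quarter of its links have both $x_e=1$ and $l_e\ge\alpha$. Orient these links, and sort them into $O(\Lambda/\alpha)$ classes according to $\lfloor(y_u-y_v)/\alpha\rfloor$.

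If $uv$ and $u'v'$ are in the same class, then $y_u+y_{v'}$ and $y_{u'}+y_v$ are at least $\alpha/2$. Replace the two links by $uv'$ and $u'v$, multiplying their lengths by $\alpha/4\Lambda$. The switched $x$ is optimal, as certified by $y$. If the links lay on different cycles $\Gamma,\Gamma'$, then $Z$ drops by one.

Give this switch the weight $1/(|\Gamma||\Gamma'|)$. When $Z=i\ge\Lambda^{C}$, the total forward weight is at least $ci^2\alpha/\Lambda$, by the Cauchy–Schwarz inequality. The total backward weight is $O(i\log N)$. The Jacobian is $(\alpha/4\Lambda)^2$. For $i\ge\Lambda^C$ it follows that
$$\mathbb P(Z=i)\le\tfrac12\,\mathbb P(Z=i-1)$$
up to a negligible term. So $Z\le\Lambda^C$ outside a negligible event.

*Joining the cycles.* Close each path of $z$ with a dummy link. By Lemma 3(a), the links longer than $2\Lambda$ are still Poisson. Split them into layers, each covering an interval of lengths of width $\log^2N$, and orient them at random.

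We use the rotations of Pósa (1976). Delete a link of the current 2-factor, and keep one end of the resulting path fixed. A move adds a link from the free end to a city $v$, and deletes a link at $v$ so as to restore a path. It either rotates the path or absorbs a cycle. Different cities $v$ give different free ends.

Keep one configuration for each free end reached. By a Chernoff bound, each new layer doubles the number of free ends until there are $N/10$, outside a negligible event. One more layer then joins some free end to any prescribed city.

Use this once to absorb another cycle, if one exists and none has yet been absorbed. Use it again to close the path. With $O(\log N)$ layers and new links, we have removed the chosen link and, unless there was only one cycle, reduced the number of cycles.

After polylogarithmically many repetitions we have a tour with no dummy links. Both the number and the lengths of the added links are polylogarithmic. ∎

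## Appendix B. The mean of the relaxation

Let $M_i=\min(2,\Pi_i)$, $1\le i\le N$, be independent copies of $M$, and put $R=\sum_iM_i$. We use the urn formula of Wästlund (2010) for the minimum flow with loops and multiple links. With all weights 1 and all capacities 2, it states that
$$\frac{\langle V\rangle}N=\frac12\bigl\langle\operatorname{area}\{(u,t)\in\mathbb R_+^2:\ R(u)+R(t)<2N\}\bigr\rangle .\tag{13}$$

Let $\tau_t=\inf\{u:R(u)+R(t)\ge2N\}$. By inclusion and exclusion, the area equals
$$t_0^2+2\int_{t_0}^\infty\tau_t\,dt-X .$$
Here $X$ is the area of $[0,t_0]^2$ outside the region, plus the area of $(t_0,\infty)^2$ inside it.

Rescale by $\sqrt N$ around $(t_0,t_0)$. The central limit theorem gives
$$N\langle X\rangle\to\frac{\sigma^2(t_0)}{2h(t_0)^2}.$$
Domination comes from Hoeffding's inequality and from $\mathbb P(R(t)<2N)\le NW(t)$.

Now fix $t>t_0$, and write $s=s(t)$, $\tau=\tau_t$ and $\rho=2-W$. Enlarge the natural filtration by the values $\Pi_i(t)$. Then $\tau$ is a stopping time, and $R$ has intensity $\phi=\sum\phi_i$, where
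$$\phi_i(u)=\mathbf 1\{\Pi_i(u)<2\}\times\begin{cases}\dfrac{\Pi_i(t)-\Pi_i(u)}{t-u},&u<t,\\[2mm]1,&u>t.\end{cases}$$
We have $\langle\phi_i(u)\rangle=h(u)$ and $\operatorname{Var}\phi_i(u)\le1+|t-u|^{-1}$.

Since $\langle R(\tau)\rangle=NW(t)=N\rho(s)$, optional stopping gives
$$N\langle\rho(\tau)-\rho(s)\rangle=-\Bigl\langle\int_s^\tau\bigl(\phi(u)-Nh(u)\bigr)\,du\Bigr\rangle .\tag{14}$$
Apply the central limit theorem to the pair $(\phi(u),R(u)+R(t))$, for $u-s$ of order $N^{-1/2}$. It shows that $N\langle(\tau-s)^2\rangle\to\sigma^2(t)/h(s)^2$, and that the right side of (14) tends to
$$\frac{\operatorname{Cov}\bigl(M_1(s)+M_1(t),\ \phi_1(s)\bigr)}{h(s)}=\frac{se^{-s}-e^{-t}}{h(s)} .$$
Expand $\rho$ to second order, using $\rho''(s)=-se^{-s}$. Then $N\langle\tau-s\rangle$ tends to the integrand of (5).

To justify these limits and their integration over $t$, let $p(u)$ be the probability that $u$ lies between $s$ and $\tau$. By (14) and the Cauchy–Schwarz inequality,
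$$N|\langle\tau-s\rangle|\le CN\int|u-s|\,p(u)\,du+C\sqrt N\int\bigl(1+|t-u|^{-1/2}\bigr)\sqrt{p(u)}\,du.\tag{15}$$
Note that $s\asymp W(t)$. For $|u-s|\le1$, Bernstein's inequality gives
$$p(u)\le\exp\Bigl(-\frac{cN(u-s)^2}{W(t)+|u-s|}\Bigr),$$
while $p(u)\le e^{-cN}$ otherwise. For $u>s$ we also have $p(u)\le N\min(W(t),W(u))$.

When $NW(t)\ge1$, use the Bernstein bound on $|u-s|\le1$. When $NW(t)<1$, use $p\le1$ on $[0,2s]$. On the remaining ranges use the geometric mean of the available bounds. This shows that (15) is at most
$$C\bigl(1+(t-t_0)^{-1/2}\bigr)\,W(t)^{1/6},$$
uniformly in $N$. That function is integrable on $(t_0,\infty)$.

Finally, $2\beta=t_0^2+2\int_{t_0}^\infty s(t)\,dt$. Dominated convergence in (13) now yields $\langle V\rangle=N\beta+A_{\rm LP}+o(1)$. ∎
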